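\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf{p}}
\newcommand{\tp}{\tilde{\mathbf{p}}}
\newcommand{\pf}{\noindent\emph{\textbf{Proof}}: }
\newcommand{\done}{\hspace*{\fill}\rule{1ex}{1ex}\par\medskip}

\title{A Short Proof of the Implementation Theorem\\
for Stackelberg Contention Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selfish users of a slotted collision channel can be restrained by a
manager who observes their transmission probabilities exactly and
commits to a jamming rule. Park and van der Schaar showed that jamming
according to the total relative deviation from a target sustains that
target, with no jamming in equilibrium, whenever all target
probabilities lie strictly between zero and one. Hence every feasible
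payoff profile with positive entries is an equilibrium outcome. We
prove this theorem, for the same rule, from the fact that the larger of
two positive numbers is less than their sum. The proof needs no
piecewise payoff formula, quadratic function, or derivative. For the
same targets, we also shorten the classification of the pure equilibria
in which nobody transmits with probability one, and we show that a
coalition has no profitable deviation exactly when the target
probabilities of its members sum to at most one.
\end{abstract}

\section{Introduction}
On a random access channel, a user who transmits more often takes
throughput away from the others at no cost to itself. Park and van der
Schaar \cite{source} address this problem by adding a manager who can
jam the channel. The manager announces a target transmission probability
for each user, and then jams with a probability equal to the total
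relative deviation (TRD) from these targets, truncated to $[0,1]$. Their
main theorem \cite[Proposition 2 and Corollary 1]{source} says that this
rule sustains every target in $(0,1)^n$, and therefore every feasible
payoff profile with positive entries.

The proof in \cite{source} determines the payoff of a deviating user on
three intervals, on which it is linear, quadratic, and zero, and then
examines the monotonicity of each piece. Canzian, Xiao, Zorzi, and van
der Schaar \cite[Lemma 2]{canzian} treat affine rules of arbitrary slope
in a model where each user is jammed separately. For a suitable slope,
the deviator's problem there is the same as in \cite{source}. Their proof
also starts from a three-piece formula, and continues by finding the
sign of a derivative.

A second approach changes the rule. In \cite{design,perfect,theory}, the
manager answers a deviation with the strongest available punishment. In
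the contention game the deviator then earns zero, so the mere existence
of a rule that sustains the target is immediate. We do not claim to
improve on that argument for this weaker statement. However, the rule it
uses is discontinuous and admits many unwanted equilibria \cite{design},
and the argument says nothing about the TRD rule.

In this paper, we keep the TRD rule and avoid analyzing the shape of the
payoff function. We compare the rule with the \emph{weakest} punishment
that cancels the gain from a deviation. Comparing punishments is the
idea behind \cite[Lemma 1]{perfect}, where the comparison is made with
the strongest one. In our case the two punishments are fractions with
the same numerator, so it is enough to look at their denominators.

For an exactly observing manager, pure strategies, and a target in
$(0,1)^n$, we obtain the following:
\begin{enumerate}
\item The main theorem of \cite{source} follows at full strength from
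one comparison of fractions.
\item The equilibria in which no user transmits with probability one,
classified in \cite[Proposition 3]{source}, are found with one exchange
step.
\item The comparison in the first item, combined with a classical
calculation for Aloha, gives an exact criterion for stability against
any given coalition. It contains Propositions 6 and 7 of \cite{source}.
\end{enumerate}
The original proof of the main theorem is already short, so the saving
in the first item is one of method more than of length. The other two
items replace Appendices A, C, and D of \cite{source}. None of our proofs
relies on a result from the cited papers.

Section 2 recalls the model. Section 3 proves the main theorem and
describes the other equilibria. Section 4 deals with coalitions, and
Section 5 concludes. The proof of the main theorem does not use the
appendices.

\section{Contention Game Model}
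The model is that of \cite{source}. There are $n\ge 2$ users, indexed by
$N=\{1,\ldots,n\}$. User $i$ selects a probability $p_i\in[0,1]$ and
transmits with that probability in each slot, independently of the
others. A packet gets through when it is alone in its slot, and it is
then worth $k_i>0$ to its sender. Thus the profile
$\p=(p_1,\ldots,p_n)$ gives user $i$ the payoff
\begin{equation}
u_i(\p)=k_i\,p_i\prod_{j\ne i}(1-p_j).
\end{equation}
A payoff profile is \emph{feasible} if it equals
$(u_1(\p),\ldots,u_n(\p))$ for some $\p\in[0,1]^n$. Throughout, a
strategy is a single probability $p_i$, and equilibria are in pure
strategies.

\section{Stackelberg Contention Game}
The manager has a target $\tp$ and commits to an \emph{intervention
function} $g:[0,1]^n\to[0,1]$. After the users choose $\p$, he observes
it and jams each slot independently with probability $g(\p)$. The users
therefore play the game $\Gamma_g$ with payoffs
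\begin{equation}
\tilde u_i(\p)=(1-g(\p))\,u_i(\p).
\end{equation}

\begin{definition}[\cite{source}]
The pair $(g,\tp)$ is a \emph{Stackelberg equilibrium} if $g(\tp)=0$ and
$\tp$ is a Nash equilibrium of $\Gamma_g$.
\end{definition}

\subsection{Stackelberg Equilibrium with TRD-based Intervention}
For a target $\tp\in(0,1)^n$, the TRD and the TRD-based intervention
function are
\begin{equation}
h(\p)=\sum_{j\in N}\frac{p_j-\tilde p_j}{\tilde p_j},
\qquad
g^*(\p)=\min\{1,\max\{0,h(\p)\}\}.
\end{equation}
The following proposition and its corollary form the main theorem.

\begin{proposition}\label{main}
For every $\tp\in(0,1)^n$, the pair $(g^*,\tp)$ is a Stackelberg
equilibrium. Moreover, every unilateral deviation from $\tp$ strictly
lowers the deviator's payoff.
\end{proposition}

\pf We have $g^*(\tp)=0$. With the others at their targets, user $i$
earns a positive constant times $p_i(1-g^*)$, which equals $\tilde p_i$
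at the target and is smaller when $p_i<\tilde p_i$. If
$p_i=\tilde p_i+e$ with $e>0$, then
\begin{equation}\label{key}
g^*=\frac{e}{\max\{\tilde p_i,\,e\}}>\frac{e}{\tilde p_i+e}=\frac{e}{p_i},
\end{equation}
so again $p_i(1-g^*)<p_i-e=\tilde p_i$. \done

\begin{corollary}
Every feasible payoff profile with all entries positive is the payoff
profile of a Stackelberg equilibrium with TRD-based intervention.
\end{corollary}

\pf Take as the target a profile $\tp$ that yields these payoffs. Since
$u_i(\tp)>0$ forces $\tilde p_i>0$ and $\tilde p_j<1$ for $j\ne i$, we
have $\tp\in(0,1)^n$.\footnote{If one allows $n=1$, the target
$\tilde p_1=1$ can also occur. The proof of Proposition \ref{main}
applies to it unchanged.} Proposition \ref{main} applies, and
$g^*(\tp)=0$ leaves the payoffs intact. \done

Inequality (\ref{key}) has a direct meaning. The deviator sends $e$ extra
packets per slot, and the manager jams $p_ig^*>e$ of its packets per
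slot. More packets are destroyed than were added.

\medskip
\emph{Remark.} The same count shows that an arbitrary $g$ with $g(\tp)=0$
sustains $\tp\in(0,1)^n$ if and only if
$g(\tilde p_i+e,\tp_{-i})\ge e/(\tilde p_i+e)$ for all $i$ and all
$0<e\le 1-\tilde p_i$. A punishment of the form $\min\{1,r_ie\}$ meets
this bound exactly when $r_i\ge1/\tilde p_i$, which is the slope
condition of \cite[Lemma 2]{canzian}.

\subsection{Other Nash Equilibria under TRD-based Intervention}
The users may also be trapped at a profile where the channel is fully
jammed and no one of them can clear it. Among profiles with all
probabilities below one, this is the only other kind of equilibrium.

\begin{proposition}[{\cite[Proposition 3]{source}}]\label{nash}
Let $\tp\in(0,1)^n$ and $\p\in[0,1)^n$. Then $\p$ is a Nash equilibrium
of $\Gamma_{g^*}$ if and only if $\p=\tp$ or
\begin{equation}\label{trap}
\sum_{j\ne i}\frac{p_j-\tilde p_j}{\tilde p_j}\ge2
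\quad\text{for every } i\in N.
\end{equation}
\end{proposition}

\pf See Appendix A. \done

The proof uses the exchange step familiar from the inequality of
arithmetic and geometric means: a product of two unequal factors grows
when they are moved toward each other with their sum held fixed.

\section{Coalition-Proof Targets}
We now let a nonempty set $S\subseteq N$ of users deviate together. The
terminology follows \cite{source}.

\begin{definition}
The target $\tp$ is \emph{coalition-proof with respect to $S$} if no
profile that agrees with $\tp$ outside $S$ gives every member of $S$ at
least its target payoff and some member more. It is \emph{Pareto
efficient} if this holds for $S=N$.
\end{definition}

\begin{proposition}\label{coal}
In $\Gamma_{g^*}$, a target $\tp\in(0,1)^n$ is coalition-proof with
respect to $S$ if and only if $\sum_{j\in S}\tilde p_j\le1$.
\end{proposition}

\pf See Appendix B. \done

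A deviation in which nobody transmits less is defeated by (\ref{key}).
For the remaining deviations, the proof is a calculation for the channel
without a manager. The threshold comes from the classical description of
the boundary of the Aloha throughput region by $\sum_jp_j=1$
\cite{abramson,massey}, and a closely related product appears in the
membership test of \cite{xie}.

The case $|S|=2$ is \cite[Proposition 6]{source}. Since the sum over $S$
is largest when $S=N$, we also recover \cite[Proposition 7]{source},
together with an explicit test.

\begin{corollary}
In $\Gamma_{g^*}$, a target $\tp\in(0,1)^n$ is Pareto efficient if and
only if it is coalition-proof with respect to every coalition, and both
hold exactly when $\sum_{j\in N}\tilde p_j\le1$.
\end{corollary}

Efficiency here refers to the game with intervention. If the sum is less
than one, the users could all gain by transmitting more in the absence
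of the manager, but $g^*$ removes that gain.

\section{Conclusion}
TRD-based intervention sustains any target in $(0,1)^n$ because it jams
more of a deviator's packets than the deviator adds. This observation
proves the implementation theorem of \cite{source} without examining the
shape of the payoff function, and it also rules out joint deviations in
which nobody transmits less. We have assumed exact observation
throughout, and have not revisited the results of \cite{source} on
adjustment dynamics, bargaining, or limited observability.

\appendix
\section{Proof of Proposition \ref{nash}}
Put $x_i=p_i/\tilde p_i$ and $w=1-g^*(\p)$. Since every $p_j<1$, user $i$
seeks to maximize $x_iw$. It can make this product positive if and only
if $h(0,\p_{-i})<1$, that is, if and only if its inequality in
(\ref{trap}) fails. Hence every profile satisfying (\ref{trap}) is an
equilibrium. So is $\tp$, by Proposition \ref{main}.

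Conversely, let $\p\ne\tp$ be an equilibrium that violates (\ref{trap}).
Some user then has a positive payoff, so $w>0$. Recall that
$h(\p)=\sum_j(x_j-1)$. If $h(\p)\le0$, some user $i$ has $x_i<1=w$. If
$h(\p)>0$, some user $i$ has $x_i>1>w=1-h(\p)$. Let this user move
toward its target, changing $x_i$ by a small $\epsilon$ with the sign of
$w-x_i$. In both cases the new value of $w$ is at least $w-\epsilon$, so
the product increases by at least
\[
(x_i+\epsilon)(w-\epsilon)-x_iw=\epsilon\,(w-x_i-\epsilon)>0.
\]
This contradicts the equilibrium property. \done

\section{Proof of Proposition \ref{coal}}
Proposition \ref{main} covers $|S|=1$, so let $|S|\ge2$, and put
$\sigma=\sum_{j\in S}\tilde p_j$. Let $\p\ne\tp$ agree with $\tp$ outside
$S$. When $\p\in(0,1)^n$, let $t_j$ be the odds $p_j/(1-p_j)$ divided by
the target odds $\tilde p_j/(1-\tilde p_j)$. From
$u_i(\p)=k_i\frac{p_i}{1-p_i}\prod_{j\in N}(1-p_j)$ and
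$\frac{1-\tilde p_j}{1-p_j}=1-\tilde p_j(1-t_j)$, we get
\begin{equation}\label{odds}
\frac{u_i(\p)}{u_i(\tp)}
=\frac{t_i}{\prod_{j\in S}\bigl(1-\tilde p_j(1-t_j)\bigr)}.
\end{equation}

Suppose that $\sigma>1$. Choose $t_j=1-\epsilon$ for all $j\in S$, with
$\epsilon>0$ small. Then $\p\le\tp$, so $g^*(\p)=0$. For each member the
ratio (\ref{odds}) is $1+(\sigma-1)\epsilon+O(\epsilon^2)>1$, and the
whole coalition gains.

Suppose that $\sigma\le1$. We show that some member is strictly worse off
at $\p$.

\smallskip
\noindent\textbf{Case 1.} No member transmits less than its target.

Choose $i$ with $e=p_i-\tilde p_i>0$. The other deviations can only raise
$g^*$, so (\ref{key}) gives $p_i(1-g^*(\p))<\tilde p_i$. They can only
lower $\prod_{j\ne i}(1-p_j)$, so user $i$ loses.

\smallskip
\noindent\textbf{Case 2.} Some member transmits less than its target.

If a member chooses $0$ or $1$, then that member or another one earns
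zero. Otherwise, choose $i\in S$ with the smallest $t_i$, and note that
$0<t_i<1$. The denominator in (\ref{odds}) is at least
\[
\prod_{j\in S}\bigl(1-\tilde p_j(1-t_i)\bigr)>1-\sigma(1-t_i)\ge t_i,
\]
where we used the union bound $\prod_j(1-a_j)>1-\sum_ja_j$, which is
strict for two or more numbers $a_j\in(0,1)$. Hence
$\tilde u_i(\p)\le u_i(\p)<u_i(\tp)=\tilde u_i(\tp)$. \done

\end{document}
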